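# Exact and Generic Stability of Efficient Solutions to Nonconvex Multiobjective Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how the efficient set of a nonlinear multiobjective optimal control problem depends on its parameters, in $L^p$ with $p<\infty$. The control region is compact, the data are integrably bounded Carathéodory maps, the dynamics are Lipschitz in the state, and the endpoint is free. Neither equimeasurability nor convexity is assumed. We first characterize Hausdorff convergence of approximate Pareto sets to the efficient set under changes of the parameter and linear-quadratic tilts of the cost. It holds exactly when every weakly efficient relaxed control is an ordinary control and a limit of strictly efficient ones. This extends the continuity theorem of Anh, Tai and Tam and makes its connectedness hypothesis redundant. Next, we admit all measurable controls and let the parameter range over a $\sigma$-compact set carrying a probability measure. A generic continuous tilt then yields efficient solutions at every parameter, and Hausdorff continuity relative to this set at almost every parameter. For Lipschitz data and parameters of bounded variation, one explicit tilt, or a Brownian path, yields existence for all problems at once. Glucose and epidemic models illustrate the results.

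**Keywords** Multiobjective optimal control · Hausdorff continuity · Relaxed controls · Generic stability · Brownian perturbation

**Mathematics Subject Classification** 49K40 · 49J45 · 90C29 · 90C31

## 1 Introduction

Control models in medicine, engineering and economics usually involve several competing costs, and their coefficients are known only approximately. It is therefore important to know whether the whole set of efficient controls changes little when the coefficients do. For scalar problems with linear dynamics and convex costs, lower semicontinuity of the solution map was proved in [13]. For multiobjective problems that are linear in the control and have differentiable data, local Hölder continuity was studied in [4].

For nonlinear problems with nonsmooth data, the reference result is due to Anh, Tai and Tam [2, Theorems 4.1 and 4.2]; see also [1]. They proved continuity of the efficient solution map under three structural hypotheses: equimeasurability of the controls, a strict generalized convexity of the objective, and arcwise connectedness of its level sets. The first makes the control set compact in $L^p$. It thus excludes the standard problem, in which all measurable controls with values in a given region are allowed. Without the other two hypotheses, they obtained lower semicontinuity from an assumed estimate on approximate solutions.

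Several related results come from abstract vector optimization. Bednarczuk [3] derived lower semicontinuity of minimal points from domination and density of strictly minimal points, and our sufficiency proof follows that pattern. For compact feasible sets, essential solutions and generic stability under uniform perturbations were studied in [18, 19]. Rocca [14] proved density and genericity results for well-posedness at a single efficient point.

For scalar control problems without convexity, Zaslavski [21] proved generic well-posedness by perturbing the integrand. Domínguez Corella and Wachsmuth [11] related stability under linear perturbations to the bang-bang property in scalar affine problems, and deduced its genericity from Stegall's principle [15]. Coron, Deng and Zhang [9] recently obtained existence from a Palais–Smale type condition. These results concern one scalar problem at a time. A parametric Pareto set involves uncountably many scalar problems, so their exceptional sets cannot simply be discarded one by one.

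Our aim is to remove all three structural hypotheses of [2]. We call a *tilt* a term $a(t)\cdot u+b|u|^2$ added to every running cost. Under the standing assumptions of Sect. 2, we prove the following.

1. For an arbitrary closed set of admissible controls, we give a necessary and sufficient condition for stability under parameter changes and tilts (Theorem 4.1). In particular, relative compactness of the *efficient set* is a consequence of stability. The continuity theorem of [2] follows without its connectedness hypothesis (Corollary 4.2).
2. Suppose that all measurable controls are allowed. Then one sufficiently rough tilt makes all weakly efficient relaxed controls ordinary (Theorem 4.2). For a generic tilt this happens at every parameter of a given $\sigma$-compact set, and the stability condition holds at almost every such parameter (Theorem 4.3).
3. If moreover the data are Lipschitz and the parameters have bounded variation, the rough tilt can be chosen independently of the problem. A Brownian tilt gives stability at almost every parameter, for all but countably many $b$ (Theorem 4.4).

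The idea that generic or Brownian linear functionals select extremal velocities is due to Bressan [6] and Bressan and Staicu [7], in the setting of differential inclusions. We use it through a two-point exchange argument of the kind familiar from rearrangement theory, which needs no adjoint equation. To our knowledge, the characterization for noncompact control sets and the results in items 2 and 3 are new.

## 2 Preliminaries

Let $T=[t_0,t_1]$ and $\mathbf 1=(1,\dots,1)\in\mathbb R^m$. The inequalities $\le$ and $<$ in $\mathbb R^m$ are required in every component. Let $\Xi\subset\mathbb R^l$ be nonempty and compact, and put $M=\max_{v\in\Xi}|v|$. Let $\Omega\subset\mathbb R^r$ and $\Theta\subset\mathbb R^n$ be closed, with $x^0\in\Theta$. For $1\le p<\infty$ and $1\le q\le\infty$, set
$$\Lambda=\{\lambda\in L^q(T,\mathbb R^r):\lambda(t)\in\Omega\ \text{a.e.}\}.$$
Given $\lambda\in\Lambda$, we minimize
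$$\mathcal I(u,\lambda)=\int_T\varphi(t,x(t),u(t),\lambda(t))\,dt\in\mathbb R^m$$
over $u\in\mathcal U$, subject to
$$x(t)=x^0+\int_{t_0}^t\psi(s,x(s),u(s),\lambda(s))\,ds.\tag{1}$$
The following hypotheses are in force throughout the paper.

**(A1)** The map $f=(\varphi,\psi)$ is measurable in $t$ and continuous in $(y,v,\mu)\in\Theta\times\Xi\times\Omega$. For each $R>0$ there are $k_R\in L^1(T)$ and $c_R\ge0$ such that $|f|\le k_R(t)+c_R|\mu|^q$ for $|y|\le R$. If $q=\infty$, we require instead that $|f|\le k_R(t)$ for $|y|,|\mu|\le R$.

**(A2)** There is $\ell\in L^1(T)$ such that $\psi(t,\cdot,v,\mu)$ is $\ell(t)$-Lipschitz on $\Theta$, for a.e. $t$ and all $(v,\mu)$.

**(A3)** The set $\mathcal U\subset L^p(T,\mathbb R^l)$ is nonempty and closed. Each $u\in\mathcal U$ takes values in $\Xi$, and for every $\lambda$ equation (1) has a solution with values in $\Theta$.

This is the framework of [2], with continuity in place of uniform continuity. We have made explicit an integrable bound, which is left tacit there, and the restriction $p<\infty$, which the compactness argument of [2] also needs. We call $\mathcal U$ *full* if it consists of all measurable maps $T\to\Xi$.

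We shall refer to the following hypotheses of [2], but we do not assume them.

- (H4) $\mathcal U$ is equimeasurable. By Chang's theorem [8], $\mathcal U$ is then compact in $L^p$.
- (H5) For each $\lambda$ and all distinct $u_1,u_2\in\mathcal U$, there are $u_3\in\mathcal U$ and $\theta\in[0,1]$ with $\mathcal I(u_3,\lambda)<\theta\mathcal I(u_1,\lambda)+(1-\theta)\mathcal I(u_2,\lambda)$.
- (H6) $\mathcal U$ and the lower level sets of $\mathcal I(\cdot,\lambda)$ are arcwise connected.

A *relaxed control* is a measurable family $\nu=(\nu_t)_{t\in T}$ of probability measures on $\Xi$. Its barycenter is $\bar\nu(t)=\int v\,d\nu_t(v)$. We identify an ordinary control $u$ with $(\delta_{u(t)})_{t\in T}$. Convergence $\nu^k\to\nu$ means that
$$\int_T\!\int_\Xi g\,d\nu^k_t\,dt\to\int_T\!\int_\Xi g\,d\nu_t\,dt\qquad\text{for all }g\in L^1(T;C(\Xi)).$$

**Lemma 2.1** (see [17, Chap. IV]) *The relaxed controls form a compact metrizable space, in which the ordinary controls are dense. On ordinary controls, the topology is that of convergence in measure, hence that of $L^p$ and of $L^2$.*

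Let $\mathcal R$ be the closure of $\mathcal U$ in this space. Since $\mathcal U$ is closed, the ordinary elements of $\mathcal R$ are exactly those of $\mathcal U$. If $\mathcal U$ is compact, then $\mathcal R=\mathcal U$. If it is full, then $\mathcal R$ contains every relaxed control. For $g\in L^2(T,\mathbb R^l)$, put
$$d_g(\nu)=\Big(\int_T\!\int_\Xi|v-g(t)|^2\,d\nu_t\,dt\Big)^{1/2}.$$
This function is continuous in $\nu$, and $|d_g(\nu)-d_{g'}(\nu)|\le\|g-g'\|_2$. Moreover, $d_g(u)=\|u-g\|_2$, and $d_u(\nu)=0$ only for $\nu=u$.

A *tilt* is a pair $h=(a,b)\in\mathcal H:=L^1(T,\mathbb R^l)\times\mathbb R$, and we write $\|h\|_\infty=\|a\|_\infty+|b|$. For $\xi=(\lambda,h)\in\Pi:=\Lambda\times\mathcal H$ and $\nu\in\mathcal R$, define
$$J(\nu,\xi)=\int_T\!\int_\Xi\Big[\varphi(t,x_{\nu,\lambda}(t),v,\lambda(t))+\big(a(t)\cdot v+b|v|^2\big)\mathbf 1\Big]d\nu_t\,dt.$$
Here $x_{\nu,\lambda}$ solves (1) with $\psi$ integrated against $\nu_s$; see Lemma 3.1. Thus $J(u,\lambda,0)=\mathcal I(u,\lambda)$. The tilts $h_g=(-2g,1)$ satisfy
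$$J(\nu,\lambda,h+sh_g)=J(\nu,\lambda,h)+s\big(d_g(\nu)^2-\|g\|_2^2\big)\mathbf 1.\tag{2}$$

Let $\mathrm{Eff}(\xi)$ be the set of efficient points of $J(\cdot,\xi)$ on $\mathcal U$. We also use the sets
$$\begin{aligned}\mathrm{Lev}(\nu,\xi)&=\{\nu'\in\mathcal R:J(\nu',\xi)\le J(\nu,\xi)\},\\ W(\xi)&=\{\nu\in\mathcal R:\text{no }\nu'\in\mathcal R\text{ has }J(\nu',\xi)<J(\nu,\xi)\},\\ S(\xi)&=\{u\in\mathcal U:\mathrm{Lev}(u,\xi)=\{u\}\}.\end{aligned}$$
The elements of $W(\xi)$ are the *weakly efficient relaxed controls*. The elements of $S(\xi)$ are called *strictly efficient*; they are the points of well-posedness in the sense of [10].

**Definition 2.1** The point $\xi$ is *pure* if $W(\xi)\subset\mathcal U$. It is *regular* if it is pure and $S(\xi)$ is dense in $W(\xi)$.

Without compactness, perturbed problems may have no efficient solution. We therefore treat exact and approximate solutions together.

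**Definition 2.2** For $\varepsilon\ge0$, a set $A\subset\mathcal U$ is an *$\varepsilon$-Pareto set* at $\xi$ if

(P1) there are no $w\in A$ and $u\in\mathcal U$ with $J(u,\xi)+\varepsilon\mathbf 1<J(w,\xi)$;

(P2) for each $u\in\mathcal U$, some $w\in A$ satisfies $J(w,\xi)\le J(u,\xi)+\varepsilon\mathbf 1$.

The *domination property* holds at $\xi$ if $\mathrm{Eff}(\xi)$ is a $0$-Pareto set. The set of such $\xi$ is denoted by $\mathcal D$.

Finally, $\mathrm{haus}$ denotes the Hausdorff distance associated with $\|\cdot\|_2$.

## 3 Properties of the Relaxed Trajectories and Solution Sets

This section collects the continuity and compactness facts that replace equimeasurability.

**Lemma 3.1** *For each $(\nu,\lambda)\in\mathcal R\times\Lambda$, the relaxed state equation has a unique solution $x_{\nu,\lambda}$ with values in $\Theta$. The maps $(\nu,\lambda)\mapsto x_{\nu,\lambda}\in C(T,\mathbb R^n)$ and $J:\mathcal R\times\Pi\to\mathbb R^m$ are continuous.*

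*Proof* Uniqueness follows from (A2) and Gronwall's lemma. Let $(\nu^k,\lambda_k)\to(\nu,\lambda)$, and suppose that $x_k$ is a solution in $\Theta$ for $(\nu^k,\lambda_k)$. Gronwall's lemma gives
$$|x_k(t)-x^0|\le e^{\|\ell\|_1}\int_T\max_v|\psi(s,x^0,v,\lambda_k(s))|\,ds.$$
Hence all $x_k$ take values in one compact set $\Theta'\subset\Theta$. By (A1) and dominated convergence along subsequences,
$$\int_T\max_{\Theta'\times\Xi}|f(t,y,v,\lambda_k(t))-f(t,y,v,\lambda(t))|\,dt\to0.\tag{3}$$
So the $x_k$ are equicontinuous, and a subsequence converges uniformly to some $x$. Along it, for every $s\in T$,
$$\int_{t_0}^s\!\int f(t,x_k,v,\lambda_k)\,d\nu^k_t\,dt\to\int_{t_0}^s\!\int f(t,x,v,\lambda)\,d\nu_t\,dt.$$
Indeed, (3) lets us replace $\lambda_k$ by $\lambda$, dominated convergence lets us replace $x_k$ by $x$, and then $\nu^k\to\nu$ applies. Thus $x$ is a solution for $(\nu,\lambda)$.

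Taking $\nu^k\in\mathcal U$ proves existence, and uniqueness then gives continuity. The tilt term is jointly continuous because $\Xi$ is bounded. □

Suppose that $\|u_k-u_k'\|_2\to0$ and $\lambda_k\to\lambda$. Then $u_k$ and $u_k'$ have the same limits in $\mathcal R$ along subsequences, so $x_{u_k,\lambda_k}-x_{u_k',\lambda}\to0$ uniformly. Consequently, each Hausdorff convergence of control sets proved below also holds for the state-control pairs in $C\times L^p$, which is the formulation of [2].

**Lemma 3.2**

(a) *$W(\xi)$ is compact and meets every $\mathrm{Lev}(\nu,\xi)$. Moreover, $S(\xi)\subset\mathrm{Eff}(\xi)\subset W(\xi)$.*

(b) *Let $\xi_k\to\xi$, $\varepsilon_k\to0$ and $\nu^k\to\nu$. If no $u\in\mathcal U$ satisfies $J(u,\xi_k)+\varepsilon_k\mathbf 1<J(\nu^k,\xi_k)$, then $\nu\in W(\xi)$. In particular, $W$ is upper semicontinuous.*

(c) *For every $\xi$ and $\varepsilon>0$, an $\varepsilon$-Pareto set exists.*

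(d) *If $\xi$ is pure, then $\xi\in\mathcal D$, and $\mathrm{Eff}(\xi)$ is nonempty and relatively compact in $L^p$.*

*Proof* Since $\mathcal U$ is dense in $\mathcal R$, a strict inequality $J(\nu',\xi)<z$ remains true when $\nu'$ is replaced by a suitable $u\in\mathcal U$. Together with Lemma 3.1, this proves (b), the compactness of $W(\xi)$, and the inclusions in (a).

A minimizer of $\sum_iJ_i$ on the compact set $\mathrm{Lev}(\nu,\xi)$ is efficient in $\mathcal R$. This completes (a) and gives (d).

For (c), take all $w\in\mathcal U$ such that $J(w,\xi)\le J(\nu,\xi)+\varepsilon\mathbf 1$ for some $\nu\in W(\xi)$. This set satisfies (P1) by the definition of $W$. It satisfies (P2) by (a) and density. □

**Lemma 3.3** *Let $\xi$ be pure. Suppose that for all $u\in W(\xi)$ and $\rho>0$ there is $\nu\in\mathcal R$ with $\mathrm{Lev}(\nu,\xi)\subset\{d_u<\rho\}$. Then $\xi$ is regular.*

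*Proof* The function $\kappa(u)=\max\{d_u(\nu'):\nu'\in\mathrm{Lev}(u,\xi)\}$ is upper semicontinuous on the compact metric space $W(\xi)$. Given $u$, $\rho$ and $\nu$ as in the statement, choose $u'\in W(\xi)\cap\mathrm{Lev}(\nu,\xi)$. Then $\|u'-u\|_2<\rho$. Also $\mathrm{Lev}(u',\xi)\subset\mathrm{Lev}(\nu,\xi)$, so $\kappa(u')<2\rho$.

Hence each set $\{\kappa<1/k\}$ is open and dense. By Baire's theorem, $S(\xi)=\{\kappa=0\}$ is dense. □

## 4 Exact and Generic Continuity of Efficient Solution Maps

We begin with the characterization of stability. Statement (b) below is a strong form of stability and (c) is a weak one.

**Theorem 4.1** *Let $\xi_0=(\lambda_0,h_0)\in\Pi$ and $E=\mathrm{Eff}(\xi_0)$. The following statements are equivalent.*

(a) *The point $\xi_0$ is regular.*

(b) *$E\ne\emptyset$, and $\mathrm{haus}(A_k,E)\to0$ whenever $\xi_k\to\xi_0$, $0\le\varepsilon_k\to0$ and $A_k$ is an $\varepsilon_k$-Pareto set at $\xi_k$.*

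(c) *$E\ne\emptyset$, and for each $\eta>0$ there is $\delta>0$ with the following property. If $\|h\|_\infty\le\delta$ and $\varepsilon>0$, then some $\varepsilon$-Pareto set $A$ at $(\lambda_0,h_0+h)$ satisfies $\mathrm{haus}(A,E)<\eta$.*

*Proof* We omit $\xi_0$ from the notation and write $J^h=J(\cdot,\lambda_0,h_0+h)$.

(a) ⇒ (b). We have $\emptyset\neq S\subset E\subset W=\operatorname{cl}S$. Let $w_k\in A_k$. By (P1) and Lemma 3.2(b), all cluster points of $(w_k)$ lie in $W\subset\mathcal U$. By Lemma 2.1, they are cluster points in $L^2$. Hence $\sup_{w\in A_k}\operatorname{dist}(w,E)\to0$.

Next let $u\in S$. By (P2), there are $w_k\in A_k$ with $J(w_k,\xi_k)\le J(u,\xi_k)+\varepsilon_k\mathbf 1$. Every cluster point of $(w_k)$ lies in $\mathrm{Lev}(u)=\{u\}$. So the $1$-Lipschitz functions $\operatorname{dist}(\cdot,A_k)$ tend to zero on $S$, and therefore uniformly on its compact closure $W$.

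(b) ⇒ (c). An $\varepsilon'$-Pareto set is an $\varepsilon$-Pareto set whenever $\varepsilon'\le\varepsilon$. If (c) failed, Lemma 3.2(c) would therefore provide a sequence violating (b).

(c) ⇒ (a). We proceed in three steps.

*Step 1: $E$ is relatively compact in $L^2$.* Otherwise, some sequence $u_k\in E$ converges to a relaxed control $\nu$ that is not ordinary. Put $g_k=u_k-\bar\nu$. Then $g_k\rightharpoonup0$ in $L^2$, $\|g_k\|_\infty\le2M$, and $\|g_k\|_2\to\sigma:=d_{\bar\nu}(\nu)>0$.

Take $\delta$ from (c) for $\eta=\sigma/4$, and set
$$s=\frac{\delta}{2M},\qquad\varepsilon=\frac{s\sigma^2}8,\qquad V_k=\{u\in\mathcal U:\|u-u_k\|_2\le\eta\}.$$
The sets $J(V_k)$ lie in a compact subset of $\mathbb R^m$. Passing to a subsequence, we may assume that they form a Cauchy sequence for the Hausdorff distance. For $u\in V_k$ and $u'\in V_{k'}$,
$$\langle g_k,u-u'\rangle\ge\|g_k\|_2^2-\langle g_k,g_{k'}\rangle-2\eta\|g_k\|_2.$$
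The right side tends to $\sigma^2/2$ as first $k'\to\infty$ and then $k\to\infty$. Fix $k,k'$ such that it is at least $\sigma^2/4$ and the Hausdorff distance between $J(V_k)$ and $J(V_{k'})$ is less than $\varepsilon$.

Let $h=(sg_k,0)$, so that $\|h\|_\infty\le\delta$. For each $u\in V_k$ there is $u'\in V_{k'}$ with $J(u')<J(u)+\varepsilon\mathbf 1$, and then
$$J^h(u')<J^h(u)+\varepsilon\mathbf 1-\tfrac14s\sigma^2\mathbf 1=J^h(u)-\varepsilon\mathbf 1.$$
By (P1), every $\varepsilon$-Pareto set for $J^h$ misses $V_k$. This contradicts (c), since $u_k\in E$.

*Step 2: $W=\operatorname{cl}E\subset\mathcal U$.* Let $\nu\in W$, and choose $u_k\in\mathcal U$ with $u_k\to\nu$. Then
$$\gamma_k:=\max_{\nu'\in\mathcal R}\min_i\big(J_i(u_k)-J_i(\nu')\big)\to0.$$
Fix $\eta>0$, take $\delta$ from (c), and put $s=\delta/(2M+1)$. For the tilt $sh_{u_k}$, choose a $(1/k)$-Pareto set $A_k$ with $\mathrm{haus}(A_k,E)<\eta$. By (P2) and (2), some $w_k\in A_k$ satisfies
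$$J(w_k)+s\|w_k-u_k\|_2^2\,\mathbf 1\le J(u_k)+\tfrac1k\mathbf 1.$$
Thus $s\|w_k-u_k\|_2^2\le\gamma_k+1/k\to0$, and $\limsup_k\operatorname{dist}(u_k,E)\le\eta$.

As $\eta$ is arbitrary, Step 1 shows that $\nu$ lies in the $L^2$-closure of $E$. The reverse inclusion follows from Lemma 3.2(a).

*Step 3: $S$ is dense in $W$.* Let $u\in W$ and $\eta>0$, and choose $s$ as in Step 2. For the tilt $h=-sh_u$, take an $s\eta^2$-Pareto set $A$ with $\mathrm{haus}(A,E)<\eta$. Since $u\in\operatorname{cl}E$, some $w\in A$ satisfies $\|w-u\|_2<\eta$.

Suppose that $\nu\in\mathrm{Lev}(w)$ and $d_u(\nu)^2\ge2\eta^2$. Then (2) gives $J^h(\nu)+s\eta^2\mathbf 1<J^h(w)$. By density of $\mathcal U$, this contradicts (P1). Hence $\mathrm{Lev}(w)\subset\{d_u<\sqrt2\,\eta\}$, and Lemma 3.3 applies. □

**Corollary 4.1** *If $\xi_0$ is regular, then $\mathrm{Eff}$ is Hausdorff upper semicontinuous at $\xi_0$, and its restriction to $\mathcal D$ is Hausdorff continuous at $\xi_0$. In particular, if $(\lambda,0)$ is regular for all $\lambda\in\Lambda$, then $\mathrm{Eff}(\cdot,0)$ has nonempty values and is Hausdorff continuous on $\Lambda$.*

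*Proof* The first part of the proof of (a) ⇒ (b) uses only (P1), which efficient sets satisfy with $\varepsilon=0$. The remaining claims follow from (b) and Lemma 3.2(d). □

We now recover Theorems 4.1 and 4.2 of [2], without (H6).

**Corollary 4.2** *Under (H4) and (H5), the map $\mathrm{Eff}(\cdot,0)$ has nonempty compact values and is upper and lower semicontinuous on $\Lambda$.*

*Proof* By (H4), $\mathcal R=\mathcal U$. Let $u\in W(\lambda,0)$ and $u'\in\mathrm{Lev}(u,\lambda,0)$. If $u'\ne u$, then (H5) provides $u_3$ with $\mathcal I(u_3,\lambda)<\mathcal I(u,\lambda)$, which is impossible. Therefore $W=S=\mathrm{Eff}$ at $(\lambda,0)$, and this set is compact. Corollary 4.1 applies, and for compact values Hausdorff continuity is equivalent to the two semicontinuities. □

**Example 4.1** Let $T=[0,1]$, $\dot x=u\in[0,1]$, $x(0)=0$ and $\varphi=(v,-y^2)$, with $\mathcal U$ full. If $x(1)=s$, then $0\le x(t)\le\min(t,s)$. The upper bound is attained identically only by $u_s=\chi_{[0,s]}$. We have $\mathcal I(u_s)=(s,-s^2+2s^3/3)$, and the second component is strictly decreasing. Hence $W=S=\{u_s:0\le s\le1\}$, and Theorem 4.1 gives stability.

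Here (H4) fails. So does (H5), for the pair $u_0,u_{1/2}$, because $-s^2+2s^3/3\ge-s/3$ on $[0,1/2]$.

We next show that regularity is typical. The main difficulty is purity, which concerns all weakly efficient relaxed controls at once. Until Lemma 4.2, we assume that $\mathcal U$ is full.

For $0<\tau<t_1-t_0$, put $\Delta_\tau g(t)=g(t+\tau)-g(t)$ on $[t_0,t_1-\tau]$, and $\Delta_\tau g=0$ elsewhere. A relaxed control $\nu'$ is a *$\tau$-exchange* of $\nu$ if
$$\nu'_t=\nu_t+\sigma_t-\sigma_{t-\tau},$$
where $(\sigma_t)$ is a measurable family of signed measures of total variation at most $1$ that vanishes for $t\notin[t_0,t_1-\tau]$. For $g\in L^1(T;C(\Xi))$, $s\in T$ and $s'=\max(t_0,s-\tau)$, a change of variables gives
$$\int_{t_0}^s\!\int g\,d(\nu'_t-\nu_t)\,dt=-\int_{t_0}^{s'}\!\int\Delta_\tau g\,d\sigma_t\,dt+\int_{s'}^s\!\int g\,d\sigma_t\,dt.\tag{4}$$
The last term vanishes for $s=t_1$.

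Let $\omega_\lambda(\tau)$ be the supremum of $|J(\nu',\lambda,0)-J(\nu,\lambda,0)|$ over all $\nu$ and all its $\tau$-exchanges $\nu'$. Let $\Lambda_{BV}$ be the set of parameters of bounded variation. Some results will use the following hypothesis.

**(A4)** The maps $\varphi$ and $\psi$ are Lipschitz in $(t,y,\mu)$ on bounded sets, uniformly in $v\in\Xi$.

**Lemma 4.1** *As $\tau\to0$, we have $\omega_\lambda(\tau)\to0$ uniformly for $\lambda$ in compact subsets of $\Lambda$. Under (A4), $\omega_\lambda(\tau)=O(\tau)$ for every $\lambda\in\Lambda_{BV}$.*

*Proof* Let $\tau_k\to0$ and $\nu^k\to\nu$. By (4) and the continuity of translations in $L^1(T;C(\Xi))$, any $\tau_k$-exchanges of $\nu^k$ also converge to $\nu$. The first claim follows from compactness and Lemma 3.1.

Now assume (A4) and fix $\lambda\in\Lambda_{BV}$. All trajectories lie in one compact set, on which $f$ is bounded by some $C$ and has Lipschitz constant $L$. Put $g(t,v)=f(t,x_{\nu,\lambda}(t),v,\lambda(t))$. Then
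$$\int_T\max_v|\Delta_\tau g|\,dt\le L\big((1+C)(t_1-t_0)+\operatorname{Var}\lambda\big)\tau.$$
So (4) is bounded by $C_1\tau$, with $C_1$ independent of $s$, $\nu$ and $\nu'$. It follows that
$$|x_{\nu',\lambda}(s)-x_{\nu,\lambda}(s)|\le C_1\tau+L\int_{t_0}^s|x_{\nu',\lambda}-x_{\nu,\lambda}|\,dt.$$
The same right side, with $s=t_1$, bounds the difference of the costs. Gronwall's lemma completes the proof. □

**Definition 4.1** Let $\omega\ge0$ satisfy $\omega(\tau)\to0$ as $\tau\to0$. A map $a\in L^2(T,\mathbb R^l)$ is *$\omega$-rough* if there are $\tau_k\to0$ and $c_k>0$ such that $\omega(\tau_k)/c_k\to0$, the sequence $z_k=\Delta_{\tau_k}a/c_k$ is bounded in $L^2$, and
$$\limsup_k\int_T|z_k\cdot\zeta|\,dt>0\qquad\text{for all nonzero }\zeta\in L^2(T,\mathbb R^l).$$

**Theorem 4.2** *Assume that $\mathcal U$ is full and $a$ is $\omega_\lambda$-rough. Then $\xi=(\lambda,a,b)$ is pure for every $b\in\mathbb R$.*

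*Proof* Let $\nu$ be a relaxed control that is not ordinary. We construct $\nu'$ with $J(\nu',\xi)<J(\nu,\xi)$.

Choose a coordinate $j$ whose variance under $\nu_t$ is not a.e. zero, and set
$$d\nu^\pm_t=\Big(1\pm\frac{v_j-\bar\nu_j(t)}{2M}\Big)d\nu_t.$$
These are probability measures with $\nu_t^\pm\le2\nu_t$. Their barycenters are $\bar\nu\pm\zeta$, where $\zeta$ is bounded and $\zeta_j$ equals that variance divided by $2M$. In particular, $\zeta\neq0$.

Let $\tau=\tau_k$, and let $\varsigma(t)\in\{+,-\}$ be the sign of $\Delta_\tau a(t)\cdot\zeta(t)$, taken as $+$ at zero. For $t\in[t_0,t_1-\tau]$, define
$$\sigma_t=\tfrac14\big(\nu_{t+\tau}^{\varsigma(t)}-\nu_t^{-\varsigma(t)}\big).$$
In $\nu'_t=\nu_t+\sigma_t-\sigma_{t-\tau}$, at most two measures are subtracted, each bounded by $\nu_t/2$. Also $\sigma_t(\Xi)=0$. Thus $\nu'$ is a relaxed control and a $\tau$-exchange of $\nu$. Moreover,
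$$\int v\,d\sigma_t=\tfrac12\varsigma\zeta+\tfrac14\big(\Delta_\tau\bar\nu+\varsigma\Delta_\tau\zeta\big).$$

Apply (4) with $s=t_1$ to $g=a(t)\cdot v+b|v|^2$, for which $\Delta_\tau g=\Delta_\tau a\cdot v$. For every objective $i$, we obtain
$$\frac{J_i(\nu',\xi)-J_i(\nu,\xi)}{c_k}\le\frac{\omega_\lambda(\tau_k)}{c_k}-\frac12\int_T|z_k\cdot\zeta|\,dt+\frac14\|z_k\|_2\big(\|\Delta_{\tau_k}\bar\nu\|_2+\|\Delta_{\tau_k}\zeta\|_2\big).$$
The first and last terms on the right tend to zero. By roughness, the right side is negative for some $k$, and it does not depend on $i$. Hence $\nu\notin W(\xi)$. □

To exhibit rough maps, let $e_1,\dots,e_l$ be the standard basis of $\mathbb R^l$, and let $j(k)\in\{1,\dots,l\}$ be congruent to $k$ modulo $l$. Define the continuous map
$$a^*(t)=\sum_{k\ge1}k!\,2^{-k^2}\sin\big(2^{k^2}\pi t\big)\,e_{j(k)}.$$

**Lemma 4.2**

(a) *For every $\omega$ as in Definition 4.1, the $\omega$-rough maps form a residual subset of $C(T,\mathbb R^l)$.*

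(b) *The map $a^*$ and almost every path of a standard Brownian motion $B$ in $\mathbb R^l$, with $B(t_0)=0$, are rough for $\omega(\tau)=\tau$.*

*Proof* The conditions on $z_k$ in Definition 4.1 hold whenever
$$\max_{t_0\le t\le t_1-\tau_k}\big|z_k(t)+\sin(\pi t/\tau_k)\,e_{j(k)}\big|\to0.\tag{5}$$
Indeed, $|\sin|\ge\sin^2$, and $\int_T\sin^2(\pi t/\tau_k)|\zeta_j|\,dt\to\frac12\|\zeta_j\|_1$ by the Riemann–Lebesgue lemma.

(a) Let $G_k$ consist of those $a$ for which there are $\tau<1/k$ and $c>k\,\omega(\tau)$ with
$$\max_{t_0\le t\le t_1-\tau}\big|\Delta_\tau a(t)/c+\sin(\pi t/\tau)e_{j(k)}\big|<1/k.$$
This set is open. For any continuous $a_0$ and any $c>0$, it contains $a_0+\frac c2\sin(\pi t/\tau)e_{j(k)}$ for all small $\tau$. So it is dense. By (5), every element of $\bigcap_kG_k$ is $\omega$-rough.

(b) For $a^*$, take $\tau_k=2^{-k^2}$ and $c_k=2\,k!\,\tau_k$. The terms of index greater than $k$ are $\tau_k$-periodic and disappear from $\Delta_{\tau_k}a^*$. The earlier terms contribute at most $\pi\tau_k\sum_{i<k}i!=o(c_k)$. The $k$th term contributes $-c_k\sin(\pi t/\tau_k)e_{j(k)}$. Thus (5) holds, and $\tau_k/c_k\to0$.

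For $B$, take $\tau_k=2^{-k}$ and $c_k=\sqrt{\tau_k}$. For $t\le t_1-\tau_k$, the vectors $z_k(t)$ are standard Gaussian, and they are independent at times more than $\tau_k$ apart. Hence $\|z_k\|_2^2$ has variance $O(\tau_k)$, and so does $\int|z_k\cdot\zeta|$ for each step function $\zeta$.

Fix a countable family of step functions that is dense in $L^2$. By Chebyshev's inequality and the Borel–Cantelli lemma, almost surely $(z_k)$ is bounded in $L^2$ and
$$\int_T|z_k\cdot\zeta|\,dt\to\sqrt{2/\pi}\,\|\zeta\|_1$$
for all $\zeta$ in this family. The bound on $(z_k)$ extends the limit to all $\zeta\in L^2$. □

A first consequence is a converse to Corollary 4.1 that involves exact solutions only.

**Corollary 4.3** *Let $\mathcal U$ be compact or full. Then $\xi_0$ is regular if and only if $\mathrm{Eff}(\xi_0)\ne\emptyset$ and $\mathrm{haus}(\mathrm{Eff}(\xi),\mathrm{Eff}(\xi_0))\to0$ as $\xi\to\xi_0$ in $\mathcal D$.*

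*Proof* The direct implication is Corollary 4.1. For the converse we verify Theorem 4.1(c). If $\mathcal U$ is compact, then $\mathcal D=\Pi$ and (c) is immediate.

Let $\mathcal U$ be full, and fix $h$ and $\varepsilon>0$. Absorbing $h_0+h$ into $\varphi$ preserves (A1). By Theorem 4.2 and Lemmas 4.1 and 4.2(a), there are arbitrarily small continuous $a$ for which $(\lambda_0,h_0+h+(a,0))$ is pure. For small $a$, the efficient set at this point is an $\varepsilon$-Pareto set at $(\lambda_0,h_0+h)$. By assumption, it is close to $\mathrm{Eff}(\xi_0)$ when $h$ and $a$ are small. □

It remains to pass from purity to regularity. We adapt a device from the generic differentiability of convex functions (see [20]): the exceptional tilts are covered by countably many sets, each meeting the lines of some direction at most once.

Fix a countable set of $C^1$ maps vanishing at $t_0$ that is dense in $L^2(T,\mathbb R^l)$. Consider the pairs $\iota=(g,\rho)$, with $g$ in this set and $\rho>0$ rational, for which both compact sets
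$$F_\iota=\{\nu\in\mathcal R:d_g(\nu)\le\rho\},\qquad O_\iota=\{\nu\in\mathcal R:d_g(\nu)\ge2\rho\}$$
are nonempty. Define
$$D_\iota(\xi)=\max_{\nu\in F_\iota}\ \min_{\nu'\in O_\iota}\ \max_i\big(J_i(\nu',\xi)-J_i(\nu,\xi)\big).$$
These countably many functions are continuous on $\Pi$. By (2),
$$D_\iota(\lambda,h+sh_g)\ge D_\iota(\lambda,h)+3\rho^2s\qquad(s\ge0).\tag{6}$$

**Lemma 4.3** *If $\xi$ is pure and $D_\iota(\xi)\ne0$ for all $\iota$, then $\xi$ is regular.*

*Proof* Let $u\in W(\xi)$, let $\rho>0$ be rational, and choose $g$ from the countable set with $\|g-u\|_2\le\rho$. If no element of $\mathcal R$ has $d_g\ge2\rho$, put $\nu=u$.

Otherwise, $\iota=(g,\rho)$ is one of our pairs and $u\in F_\iota$. Weak efficiency of $u$ gives $D_\iota(\xi)\ge0$, hence $D_\iota(\xi)>0$. Let $\nu$ attain the outer maximum; then $\mathrm{Lev}(\nu,\xi)$ misses $O_\iota$.

In both cases $\mathrm{Lev}(\nu,\xi)\subset\{d_u<3\rho\}$, and Lemma 3.3 applies. □

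**Theorem 4.3** *Let $\mathcal U$ be compact or full. Let $\Lambda_0\subset\Lambda$ be $\sigma$-compact, and let $P$ be a Borel probability measure on $\Lambda_0$. Then the following statements hold for all $h$ in a residual subset of $C(T,\mathbb R^l)\times\mathbb R$.*

(a) *For every $\lambda\in\Lambda_0$, the point $(\lambda,h)$ is pure. In particular, $\mathrm{Eff}(\lambda,h)$ is nonempty and relatively compact in $L^p$, and the domination property holds.*

(b) *The point $(\lambda,h)$ is regular for all $\lambda$ in a dense $G_\delta$ subset of $\Lambda_0$ of $P$-measure one. At these $\lambda$, the restriction of $\mathrm{Eff}(\cdot,h)$ to $\Lambda_0$ is Hausdorff continuous.*

(c) *If $\Lambda_0$ is dense in $\Lambda$, then $(\lambda,h)$ is regular for all $\lambda$ in a residual subset of $\Lambda$.*

*Proof* (a) This is immediate if $\mathcal U$ is compact. If $\mathcal U$ is full, write $\Lambda_0=\bigcup_j\Lambda_j$ with $\Lambda_j$ compact, and put $\omega_j=\sup_{\lambda\in\Lambda_j}\omega_\lambda$. By Lemmas 4.1 and 4.2(a), the maps that are $\omega_j$-rough for all $j$ form a residual set. Apply Theorem 4.2 and Lemma 3.2(d).

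(b) After averaging $P$ with a discrete measure, we may assume that it charges each point of a countable dense subset of $\Lambda_0$. Let
$$Z_{\iota,k}=\big\{h\in C(T,\mathbb R^l)\times\mathbb R:\ P\{\lambda:D_\iota(\lambda,h)=0\}\ge1/k\big\}.$$
This set is closed, by continuity of $D_\iota$ and the reverse Fatou lemma. By (6), the events $\{\lambda:D_\iota(\lambda,h+sh_g)=0\}$, $s\in\mathbb R$, are pairwise disjoint. So $Z_{\iota,k}$ contains at most $k$ points of each line parallel to $h_g$, and it is nowhere dense.

Let $h$ satisfy (a) and lie outside all the sets $Z_{\iota,k}$. Then $\{\lambda\in\Lambda_0:D_\iota(\lambda,h)\ne0\text{ for all }\iota\}$ is a $G_\delta$ set of full measure, hence also dense. Lemma 4.3 and Corollary 4.1 give (b).

(c) The function $V(\nu)=\min_{g\in L^2}d_g(\nu)$ is upper semicontinuous and vanishes exactly at ordinary controls. By Lemma 3.2, $\lambda\mapsto\max_{W(\lambda,h)}V$ is upper semicontinuous. Its zero set, which consists of the $\lambda$ with $(\lambda,h)$ pure, is therefore a $G_\delta$ set. So the hypotheses of Lemma 4.3 define a $G_\delta$ subset of $\Lambda$, and it is dense by the proof of (b). □

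For $q<\infty$, one may take $\Lambda_0=\Lambda_{BV}$. This set is dense in $\Lambda$, and it is $\sigma$-compact by Helly's theorem. For Lipschitz data, the rough tilt need not depend on the problem.

**Theorem 4.4** *Assume that $\mathcal U$ is full and (A4) holds, and let $\delta\ne0$.*

(a) *The point $(\lambda,\delta a^*,b)$ is pure for all $\lambda\in\Lambda_{BV}$ and $b\in\mathbb R$. The same holds for $(\lambda,\delta B,b)$, outside a null set of Brownian paths that does not depend on $\varphi,\psi,\Xi,x^0,\lambda,\delta$ or $b$.*

(b) *Let $P$ be a Borel probability measure on a $\sigma$-compact subset of $\Lambda_{BV}$. For every $b$ outside a countable set, almost surely $(\lambda,\delta B,b)$ is regular for $P$-almost every $\lambda$. At these $\lambda$, the restriction of $\mathrm{Eff}(\cdot,\delta B,b)$ to $\Lambda_{BV}$ is Hausdorff continuous.*

*Proof* Multiplying $a$ by a nonzero constant, or $\omega$ by a positive one, preserves roughness. Hence (a) follows from Lemmas 4.1 and 4.2(b) and Theorem 4.2.

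For (b), let $Q$ be the law of $\delta B$, and fix $\iota=(g,\rho)$. By (6), the closed sets
$$\{(a,\lambda):D_\iota(\lambda,a-2bg,b)=0\},\qquad b\in\mathbb R,$$
are pairwise disjoint. So they are $Q\otimes P$-null for all but countably many $b$.

Since $g\in C^1$ and $g(t_0)=0$, the Cameron–Martin theorem [5, Sect. 2.4] shows that the law of $\delta B-2bg$ is equivalent to $Q$. For the same values of $b$, the set $\{(a,\lambda):D_\iota(\lambda,a,b)=0\}$ is therefore null as well. Take the union over $\iota$, and apply Fubini's theorem, Lemma 4.3 and Corollary 4.1. □

The next two examples show that Theorem 4.3 cannot be strengthened in two natural directions. In both, $T=[0,1]$, $m=1$, $\dot x=u$, $x(0)=0$, and $\mathcal U$ is full.

**Example 4.2** *The space $C$ cannot be replaced by $C^1$.* Let $\Xi=\{-1,1\}$ and $\varphi=|y|$, and suppose that $\|a\|_\infty,\|\dot a\|_\infty\le1/4$. Up to the constant $b$, the relaxed cost is
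$$\int_0^1(|x|-\dot ax)\,dt+a(1)x(1).$$
Let $x$ be an optimal relaxed trajectory, and put $s=|x(1)|$ and $\tilde x(t)=\operatorname{sgn}(x(1))\,(t-1+s)_+$. Then $|x-\tilde x|=|x|-|\tilde x|$. Replacing $x$ by $\tilde x$ thus lowers the cost by at least $\frac34\|x-\tilde x\|_1$, so $x=\tilde x$.

This cost is at least $3s^2/8-s/4$ and at most $0$, whence $s\le2/3$. So $x$ vanishes on $[0,1/3]$, which no ordinary control allows. The efficient set is empty for every tilt in this $C^1$ ball.

**Example 4.3** *Continuity at every parameter is not generic.* Let $\Xi=[-1,1]$ and $\varphi=-y^2+\mu y$, with constant parameters $\lambda\in[-1,1]$. Then $W(\lambda,0)$ is $\{1\}$ for $\lambda<0$, $\{-1\}$ for $\lambda>0$, and $\{-1,1\}$ for $\lambda=0$.

By Lemma 3.2(b), for small $h$ all the sets $W(\lambda,h)$ lie in two small disjoint neighborhoods of the constant controls $\pm1$. Only the neighborhood of $1$ is met at $\lambda=-1$, and only that of $-1$ is met at $\lambda=1$. Since $[-1,1]$ is connected, $\mathrm{Eff}(\cdot,h)$ cannot be nonempty-valued and Hausdorff continuous on it.

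## 5 Applications

We return to the two models of [2, Sect. 5], which originate in [12, 16], and now allow all measurable controls. In both models $\Omega$ is compact. We take $q=1$, so our continuity conclusions also hold for the $L^\infty$ topology on parameters used in [2].

### 5.1 Glucose Model

Here $\Xi=[-c,c]$, the initial state is fixed, and
$$\dot x^{(1)}=-\lambda^{(1)}x^{(1)}-\lambda^{(2)}x^{(2)}-\phi^{(2)}(\lambda^{(4)}),\qquad\dot x^{(2)}=-\lambda^{(3)}x^{(2)}+\phi^{(1)}(\lambda^{(4)})u.$$
The running cost is
$$\varphi=\Big(f^{(1)}(\lambda)(x^{(1)}-\beta_0)^2+g^{(1)}(\lambda),\ f^{(2)}(\lambda)u^2+g^{(2)}(\lambda)\Big).$$
The coefficient functions are continuous, and $f^{(1)},f^{(2)}>0$. Hypotheses (A1)–(A3) hold with $\Theta$ a large ball.

**Corollary 5.1** *Let $\mathcal U$ be full. The point $(\lambda,0)$ is regular if and only if every minimizer of $\mathcal I_1(\cdot,\lambda)$ satisfies $|u|=c$ a.e. At each such $\lambda$, the map $\mathrm{Eff}(\cdot,0)$ on $\Lambda$ is Hausdorff continuous.*

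*Proof* The function $J_1(\nu)=J_1(\bar\nu)$ is convex. Also $J_2(\bar\nu)\le J_2(\nu)$, with equality only for ordinary $\nu$. Passing to the barycenter of an efficient relaxed control thus proves the domination property at every $\lambda$. In view of Corollary 4.1, only the equivalence needs proof.

Let $N\subset W$ be the set of relaxed minimizers of $J_1$. We claim that $W\setminus N\subset S$. Take $\nu\in W\setminus N$ and $\nu'\in\mathrm{Lev}(\nu)$. Unless $\nu'=\nu$ and this control is ordinary, $u=(\bar\nu+\bar\nu')/2$ satisfies $J_1(u)\le J_1(\nu)$ and $J_2(u)<J_2(\nu)$. Moving $u$ slightly towards an ordinary minimizer of $J_1$ then makes both inequalities strict. This contradicts $\nu\in W$ and proves the claim.

Suppose that all ordinary minimizers satisfy $|u|=c$. Then each element of $N$ has its barycenter in $\{-c,c\}$, and so is ordinary. By convexity, $N$ is a singleton, and therefore $W=S$.

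Conversely, let a minimizer $u$ satisfy $|u|<c$ on a set of positive measure. The relaxed control on $\{-c,c\}$ with barycenter $u$ belongs to $N$ and is not ordinary. So $(\lambda,0)$ is not pure. □

**Remark 5.1** Corollary 5.1 of [2] asserts continuity at every parameter when $\mathcal U$ is convex and equimeasurable. That statement needs a nondegeneracy assumption. Let $\mathcal U$ consist of the constant controls, and take $\lambda^{(1)}=\lambda^{(3)}=0$, $\lambda^{(2)}=\theta$, $\phi^{(1)}=f^{(i)}=1$, $\phi^{(2)}=g^{(i)}=0$, $x^{(2)}(0)=0$ and $x^{(1)}(0)>\beta_0$.

At $\theta=0$, the first objective is constant, (H5) fails, and $\mathrm{Eff}=\{0\}$. For small $\theta>0$, the first objective is strictly decreasing in $u$, so $u=c$ is efficient. Upper semicontinuity therefore fails at $\theta=0$.

### 5.2 Epidemic Model

In the vaccination model of [2, Sect. 5.2], $\Xi=[0,0.9]$. The dynamics are polynomial in the state, affine in the control and continuous in the parameter. The running cost is
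$$\varphi=\Big(f^{(1)}(\lambda)x^{(2)}+g^{(1)}(\lambda),\ f^{(2)}(\lambda)u^2+g^{(2)}(\lambda)\Big),$$
with continuous coefficient functions. As in [2], we assume that the trajectories stay in a fixed ball $\Theta$, so that (A1)–(A3) hold. In [2], lower semicontinuity is obtained for equimeasurable controls under an assumed estimate on approximate solutions. After a generic tilt, neither assumption is needed at typical parameters.

**Corollary 5.2** *Let $\mathcal U$ be full and $f^{(2)}\ge0$, and let $P$ be a Borel probability measure on $\Lambda$. For all $h$ in a residual subset of $C(T,\mathbb R)\times(0,\infty)$, the map $\mathrm{Eff}(\cdot,h)$ on $\Lambda$ has nonempty values and is Hausdorff continuous at each point of a residual set of $P$-measure one.*

*Proof* For $b>0$, passing to the barycenter preserves the trajectory and does not increase either cost. Hence $(\lambda,h)\in\mathcal D$ for all $\lambda$. Since $\Lambda$ is a Polish space, $P$ is carried by a $\sigma$-compact set, which we may enlarge to a dense one. Apply Theorem 4.3 and Corollary 4.1. □

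## 6 Concluding Remarks

We replaced equimeasurability, generalized convexity and connectedness by one condition on the unperturbed problem. It is necessary and sufficient for stability under parameter changes and tilts. For compact or full control sets, it holds at almost every parameter of a given $\sigma$-compact family after a generic tilt. For full control sets, Lipschitz data and parameters of bounded variation, a Brownian tilt serves the same purpose.

The necessity statements refer to stability under tilts, so a particular parametrization may be continuous at a point that is not regular. The generic results concern the tilted problem and give no modulus of continuity. We do not know whether the quadratic term can be omitted in Theorems 4.3(b) and 4.4(b). Endpoint constraints are not covered, because an exchange need not preserve them.
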